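# The Price of Corrupted Data for Nonlinear Shrinkage under Stein's Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Ledoit and Wolf (2013) found the smallest limiting Stein loss that eigenvalue shrinkage can achieve, together with an estimator that attains it. This paper studies how much of that optimum survives when an adversary adds to the $n\times p$ data matrix any matrix of rank at most $\varepsilon p$. We assume that $p/n\to c\in(0,\infty)\setminus\{1\}$, that the population eigenvalues are bounded away from zero and infinity, that the underlying variates are independent with bounded fourth moments, and that the rank bound is known. We construct a shrinkage estimator and prove three results:

1. if $\varepsilon\to0$, it attains the optimal limiting loss for uncorrupted data;
2. if $c<1$, its loss exceeds that optimum by $O(\varepsilon)$, and this order is minimax for Gaussian data; and
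3. if $c>1$, the Gaussian minimax excess is still of order $\varepsilon$ when $c$ is close enough to one, but is at least of order $\varepsilon^{2\beta}$, with $2\beta<1$, when $c>81$.

The main tool is a regularity theorem for the Marčenko–Pastur equation that holds uniformly over population spectra in a compact interval.

KEY WORDS: Adversarial corruption, large-dimensional asymptotics, minimax risk, nonlinear shrinkage, Stein's loss.

JEL CLASSIFICATION NOS: C13.

## 1 Introduction

When the dimension is comparable to the sample size, a general covariance matrix cannot be estimated consistently. What matters is then the value of the limiting loss. For Stein's loss, Ledoit and Wolf (2013), henceforth LW, computed the best value available to rules that keep the sample eigenvectors. Their Theorems 5.2 and 6.2 show that a feasible estimator reaches it. That result has three restrictions.

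1. Every observation must follow the model. One outlier can make the loss arbitrarily large; see Remark 4.1.
2. The population spectrum must converge to a law supported on finitely many intervals.
3. The variates must be identically distributed with twelve moments.

Later work has strengthened the theory for uncorrupted data. Ledoit and Wolf (2020, 2022) give closed-form estimators. Latimer and Robinson (2023), Ding et al. (2024), and Lin and Pan (2024) obtain local results on the eigenvector overlaps that determine optimal shrinkage.

Work on robustness has taken two other routes. Couillet and McKay (2014) combine Tyler's estimator with linear shrinkage. Hediger et al. (2023), whose aim is closest to ours, combine it with nonlinear shrinkage; they treat elliptical data and prove convergence of their algorithm. On the other route, Chen et al. (2018), Abdalla and Zhivotovskiy (2022), and Ozminkowski et al. (2026) bound the error under contamination up to multiplicative constants. When $p/n\to c>0$, such bounds cannot separate optimal shrinkage from the sample covariance matrix. We know of no earlier result that gives the sharp order of the excess over the LW optimum under corruption.

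This paper gives that order for $c<1$ and for $c$ slightly above one, and shows that it changes for large $c$. Along the way, the second restriction is dropped and the third is reduced to bounded fourth moments.

The difficulty is that corruption moves the eigenvectors as well as the eigenvalues. Moreover, the optimal shrinkage function can have edges and cusps whose number is not bounded over the parameter space. We prove that it nevertheless turns a perturbation of rank $r$ into a perturbation of trace norm $O(r)$.

Section 2 sets up the model, and Section 3 contains the regularity results. Section 4 constructs the estimator and treats $c<1$. Section 5 treats $c>1$, and Section 6 concludes. Proofs are in the appendix.

## 2 Shrinkage in Large Dimensions with Corrupted Data

### 2.1 Large-Dimensional Asymptotic Framework

**Assumption 2.1 (Dimension).** *$c_n:=p/n\to c\in(0,\infty)\setminus\{1\}$.*

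**Assumption 2.2 (Population Covariance Matrix).** *$\Sigma_n$ is nonrandom and symmetric, with eigenvalues in $[1/K,K]$ for some unknown integer $K\ge2$. Their empirical distribution is $H_n$.*

**Assumption 2.3 (Data Generating Process).** *$Y_n:=X_n\sqrt{\Sigma_n}$, where the $n\times p$ matrix $X_n$ has independent entries with mean zero, variance one, and uniformly bounded fourth moments.*

**Assumption 2.4 (Corruption).** *The statistician observes a matrix $Z_n$ with $\operatorname{rank}(Z_n-Y_n)\le r_n$, and knows the bound $r_n\le p$. Otherwise $Z_n$ is arbitrary and may depend on $Y_n$ and $\Sigma_n$.*

Assumption 2.4 covers the replacement of $r_n$ observations, the replacement of $r_n$ variables, and the addition of $r_n$ spurious factors.

Let $S_n:=Y_n^\top Y_n/n$ and $\widetilde S_n:=Z_n^\top Z_n/n$, with empirical spectral distribution functions $F_n$ and $\widetilde F_n$. A function of a symmetric matrix acts on its eigenvalues.

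**Definition 2.1 (Loss Function).** *For positive-definite $T$,*
$$L(\Sigma,T):=\tfrac1p\operatorname{Tr}(\Sigma^{-1}T)-\tfrac1p\log\det(\Sigma^{-1}T)-1 .$$

We write $\|\cdot\|_1$ for the trace norm, $\|\cdot\|_\infty$ for the supremum norm, and $\mathrm{TV}$ for total variation. Positive constants $C,\kappa$ may change from line to line. They depend only on $c$, $K$, and the fourth-moment bound, and are locally uniform in $c\ne1$.

### 2.2 The Oracle for Uncorrupted Data

Let $\mathcal H_K$ be the set of probability measures on $[1/K,K]$. For $H\in\mathcal H_K$, put
$$\Phi_H(w):=w+c\int\frac{\tau w}{w-\tau}\,dH(\tau),\qquad \mu(H):=\int\frac{dH(\tau)}{\tau}.$$

We use the following standard facts (Silverstein and Bai, 1995; Silverstein and Choi, 1995). For each $z\in\mathbb C^+$, the equation $\Phi_H(w)=z$ has exactly one solution $w=\omega_H(z)$ in $\mathbb C^+$. The function $\omega_H$ is analytic and extends continuously to $\mathbb R\setminus\{0\}$. The relation
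$$-1/\omega_H(z)=-(1-c)/z+c\,m(z)\tag{2.1}$$
defines the Stieltjes transform $m$ of the Marčenko–Pastur law $F_H$. This law has mass $(1-1/c)_+$ at zero. The rest of it has a continuous density $\rho_H$ supported in
$$[x_-,x_+]:=\big[(1-\sqrt c)^2/K,\ (1+\sqrt c)^2K\big].$$

For $x>0$, define
$$\delta_H(x):=\frac{1-c}{x}-2c\operatorname{Re}m(x)=2\operatorname{Re}\frac1{\omega_H(x)}-\frac{1-c}x .$$
Set $\delta_H(0):=1$ if $c<1$, and
$$\delta_H(0):=\frac{c}{c-1}\,\mu(H)-c\int_{x>0}\frac{dF_H(x)}x\qquad\text{if }c>1.\tag{2.2}$$

The LW oracle shrinkage function is $1/\delta_H$. It minimizes
$$\mathcal L(f;H):=\int(\delta_Hf-\log f)\,dF_H+\int\log\tau\,dH-1,$$
and the minimum is
$$\mathcal L^*(c,H):=\int\log\tau\,dH+\int\log\delta_H\,dF_H .$$
This is the quantity in equations (3.8) and (6.3) of LW. Whenever the sample size is $n$, these objects are formed with $c_n$ in place of $c$. Our benchmark is $\mathcal L_n^*:=\mathcal L^*(c_n,H_n)$.

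**Proposition 2.1.** *Under Assumptions 2.1–2.3, for $n$ large, there is an event $\mathcal A_n$, determined by $Y_n$ and of probability at least $1-e^{-\sqrt n}$, on which $\|F_n-F_{H_n}\|_\infty\le Cn^{-1/40}$ and*
$$\big|L(\Sigma_n,f(S_n))-\mathcal L(f;H_n)\big|\le C\,(1+\mathrm{TV}(f))\,n^{-1/40}$$
*for all continuous $f:[0,\infty)\to[1/(2K),2K]$ simultaneously.*

This is a uniform version of the law of Ledoit and Péché (2011). It is proved by the usual resolvent method, and the exponent is not optimized.

## 3 Stability of the Oracle Shrinkage Function

Let $dA$ denote area measure.

**Theorem 3.1.** *For every $c>0$ and $H\in\mathcal H_K$,*
$$\int_{\mathbb C^+}|\omega_H''(z)|\,dA(z)\le19\,(1+2\sqrt c)\,K .$$

Biane (1997) proved Hölder regularity for free convolution with a semicircle law, and Bercovici et al. (2020) extended it to multiplicative convolutions. We borrow Biane's description of the range of $\omega_H$ as the region above a graph. Theorem 3.1 is instead a bound in the Besov space $B^1_{1,1}$. The connection between that space and the trace class is due to Peller (1980) and Coifman and Rochberg (1980).

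Corrupted eigenvalues can lie anywhere, so the oracle must be extended to the whole line. Fix a smooth $\theta_0:\mathbb R\to[0,1]$ that equals zero on $(-\infty,1/2]$ and one on $[1,\infty)$. Let $\theta(x):=\theta_0(x/x_-)\theta_0(x_+/x)$ for $x>0$, and $\theta(x):=0$ otherwise. For each integer $K\ge 2$, fix a smooth $\chi_K:\mathbb R\to[1/(2K),2K]$ that equals $1/t$ on $[1/K,K]$ and is constant outside a compact set. Define
$$\varphi_{H,K}(x):=\chi_K\big(\theta(x)\delta_H(x)+(1-\theta(x))\delta_H(0)\big).$$
By Lemma A.1, $\varphi_{H,K}=1/\delta_H$ holds $F_H$-almost everywhere.

**Proposition 3.1.** *For $c\ne1$ and $H\in\mathcal H_K$, we have $\mathrm{TV}(\varphi_{H,K})+\mathrm{TV}(\rho_H)\le C$. Moreover, for real symmetric matrices $A,B$ of any common size,*
$$\|\varphi_{H,K}(A)-\varphi_{H,K}(B)\|_1\le C\operatorname{rank}(A-B).$$

**Proposition 3.2.** *For $c\ne1$ and $H,H'\in\mathcal H_K$,*
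$$\int_0^\infty(\delta_H-\delta_{H'})^2\,dx\le C\,\|F_H-F_{H'}\|_\infty .$$

These two propositions control, respectively, the damage to the eigenvectors and the damage to the estimated shrinkage function.

## 4 Optimal Covariance Matrix Estimation

### 4.1 The Estimator

Set $t_n:=r_n/p+n^{-1/50}$.

**Definition 4.1 (Estimator).** *Let $\widehat K$ be the smallest integer in $\{2,\dots,n\}$ for which some $\widehat H\in\mathcal H_{\widehat K}$, made of $p$ atoms of mass $1/p$, satisfies*
$$\|F_{\widehat H}-\widetilde F_n\|_\infty\le t_n .$$
*Take any measurable choice of $\widehat H$, and set*
$$\widehat\Sigma_n:=\varphi_{\widehat H,\widehat K}(\widetilde S_n).$$
*If there is no such integer, let $\widehat\Sigma_n$ be the identity matrix.*

LW also fit a population spectrum, but by least squares. The use of a minimum distance for robustness follows Donoho and Liu (1988). Choosing the simplest law within a Kolmogorov band follows Donoho (1988).

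### 4.2 Upper Bound

**Theorem 4.1.** *Suppose Assumptions 2.1–2.4 hold with $c<1$. For $n$ large, with probability at least $1-e^{-\sqrt n}$, simultaneously for all $Z_n$ allowed by Assumption 2.4,*
$$\big|L(\Sigma_n,\widehat\Sigma_n)-\mathcal L_n^*\big|\le C\Big(\frac{r_n}p+n^{-1/50}\Big).$$

**Remark 4.1 (Effect of one outlier).** For $c<1$, the LW estimator divides each sample eigenvalue $\lambda$ by $\lambda\delta_H(\lambda)$, where $H$ is the fitted spectrum. By (A.1), this divisor lies in $[(1-\sqrt{c_n})^2,(1+\sqrt{c_n})^2]$ for every $H$. Letting the length of one observation tend to infinity therefore sends the loss to infinity.

**Remark 4.2 (Pervasive factors).** Suppose that the data are uncorrupted but that up to $r_n$ population eigenvalues $\tau_i$ exceed $K$. Let $\Sigma_n^0$ be obtained by lowering them to $K$. Then $\operatorname{rank}(Y_n-X_n\sqrt{\Sigma_n^0})\le r_n$, and
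$$L(\Sigma_n,T)\le L(\Sigma_n^0,T)+p^{-1}\textstyle\sum_i\log_+(\tau_i/K).$$
So the upper bound, with the benchmark of $\Sigma_n^0$, holds with this extra term. It covers the diverging top eigenvalue that LW study by simulation.

### 4.3 Lower Bound

The linear term cannot be removed, even if the population spectrum is known and the adversary only erases observations.

**Theorem 4.2.** *Suppose Assumptions 2.1–2.3 hold with Gaussian $X_n$. Let $Z_n$ be $Y_n$ with its last $r_n\le\min(n,p)$ rows set to zero. For $n$ large, every estimator $T$, which may depend on $H_n$, satisfies*
$$\sup_{\Sigma\text{ with spectrum }H_n}\mathbb E\,L(\Sigma,T(Z_n))\ \ge\ \mathcal L_n^*+\kappa\operatorname{Var}(H_n)^4\,\frac{r_n}p-Cn^{-1/40}.$$

For Gaussian $X_n$, $0<\varepsilon\le\frac12\min(1,1/c)$, and $r_n=\lfloor\varepsilon p\rfloor$, define the minimax excess
$$\mathcal E_n(\varepsilon):=\inf_T\ \sup_{\Sigma_n,\,Z_n}\big\{\mathbb E\,L(\Sigma_n,T(Z_n))-\mathcal L_n^*\big\}.$$
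The infimum is over all estimators. The supremum is over all $\Sigma_n$ and all, possibly randomized, corruptions allowed by Assumptions 2.2 and 2.4.

**Corollary 4.1.** *If $c<1$, then $\kappa\varepsilon\le\liminf\mathcal E_n(\varepsilon)\le\limsup\mathcal E_n(\varepsilon)\le C\varepsilon$.*

## 5 Extension to the Singular Case

When $c>1$, the value assigned to the null eigenvalues depends on $\mu(H)$ through (2.2). Its sensitivity to corruption is measured by a modulus of continuity in the sense of Donoho and Liu (1991):
$$\mathfrak m(d):=\sup\big\{|\mu(H)-\mu(H')|:\ H,H'\in\mathcal H_K,\ \|F_H-F_{H'}\|_\infty\le d\big\}.$$

**Proposition 5.1.** *For $c>1$ and $0<d\le1$, we have $\kappa d^{\beta}\le\mathfrak m(d)\le Cd^{\alpha}$, where*
$$\alpha:=\frac1{1+4K^2(c-1)},\qquad\beta:=\frac{\operatorname{arccosh}3}{\operatorname{arccosh}(2\sqrt c-1)} .$$

**Theorem 5.1.** *Suppose Assumptions 2.1–2.4 hold with $c>1$.*

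*(i) For $n$ large, with probability at least $1-e^{-\sqrt n}$, simultaneously for all allowed $Z_n$,*
$$\big|L(\Sigma_n,\widehat\Sigma_n)-\mathcal L_n^*\big|\le C\big(t_n+\mathfrak m(2t_n)^2\big),$$
*where $\mathfrak m$ is formed with $c_n$.*

*(ii) The Gaussian minimax excess satisfies*
$$\kappa\big(\varepsilon+\mathfrak m(\varepsilon/2)^2\big)\le\liminf\mathcal E_n(\varepsilon)\le\limsup\mathcal E_n(\varepsilon)\le C\big(\varepsilon+\mathfrak m(2\varepsilon)^2\big).$$

If $1<c\le1+1/(4K^2)$, then $2\alpha\ge1$, so the minimax excess is of order $\varepsilon$. If $c>81$, then $2\beta<1$, so the linear rate is unattainable. The lower bound involving $\mathfrak m$ uses general low-rank corruptions, whereas the linear lower bound uses only erasures.

**Corollary 5.1.** *Suppose Assumptions 2.1–2.4 hold, with $c$ on either side of one. If $r_n/p\to0$ and $H_n\to H$ weakly, then $L(\Sigma_n,\widehat\Sigma_n)\to\mathcal L^*(c,H)$ almost surely.*

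With $r_n=0$, this recovers the optimal limit of Theorems 5.2 and 6.2 of LW under weaker assumptions.

## 6 Concluding Remarks

Under the stated assumptions, optimal nonlinear shrinkage can be made to withstand any corruption of rank $o(p)$. When the sample size exceeds the dimension, corruption of rank $\varepsilon p$ costs the same order as erasing $\varepsilon p$ observations. When the dimension is much larger than the sample size, it costs more.

We have not treated $c=1$ or general unbounded spectra, and the exponents in Proposition 5.1 do not match. The remainder $n^{-1/50}$ is not claimed to be sharp. As in LW, computing the estimator requires a nonlinear search over spectra; we make no claim about its numerical performance.

## References

Abdalla, P. and Zhivotovskiy, N. (2022). Covariance estimation: Optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.

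Bai, Z. D. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*. Springer, second edition.

Bercovici, H., Wang, J.-C., and Zhong, P. (2020). Superconvergence and regularity of densities in free probability. arXiv:2010.01248.

Biane, P. (1997). On the free convolution with a semi-circular distribution. *Indiana University Mathematics Journal*, 46.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

Chen, M., Gao, C., and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 46.

Coifman, R. R. and Rochberg, R. (1980). Representation theorems for holomorphic and harmonic functions in $L^p$. *Astérisque*, 77.

Couillet, R. and McKay, M. R. (2014). Large dimensional analysis and optimization of robust shrinkage covariance matrix estimators. arXiv:1401.4083.

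Ding, X., Li, Y., and Yang, F. (2024). Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. arXiv:2404.14751.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Annals of Statistics*, 16.

Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Annals of Statistics*, 16.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*, 19.

Hediger, S., Näf, J., and Wolf, M. (2023). R-NL: Covariance matrix estimation for elliptical distributions based on nonlinear shrinkage. arXiv:2210.14854.

Horn, R. A. and Johnson, C. R. (2013). *Matrix Analysis*. Cambridge University Press, second edition.

Latimer, V. and Robinson, B. D. (2023). The local Ledoit–Péché law. arXiv:2302.13708.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields*, 151.

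Ledoit, O. and Wolf, M. (2013). Optimal estimation of a large-dimensional covariance matrix under Stein's loss. Working Paper 122, University of Zurich. Later published in *Bernoulli*, 24 (2018).

Ledoit, O. and Wolf, M. (2020). Analytical nonlinear shrinkage of large-dimensional covariance matrices. *Annals of Statistics*, 48.

Ledoit, O. and Wolf, M. (2022). Quadratic shrinkage for large covariance matrices. *Bernoulli*, 28.

Lin, Z. and Pan, G. (2024). Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173.

Ozminkowski, S., Jiang, H., and Neykov, M. (2026). Statistical guarantees for covariance estimation with adversarial corruption under constraints. arXiv:2610.10840.

Peller, V. V. (1980). Hankel operators of class $\mathfrak S_p$ and their applications. *Matematicheskii Sbornik*, 113.

Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, 54.

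Silverstein, J. W. and Choi, S. I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis*, 54.

# Appendix

Subscripts $n$ and $H$ are dropped where they are clear. We repeatedly use the bound
$$\Big|\int f\,d(G_1-G_2)\Big|\le\mathrm{TV}(f)\,\|G_1-G_2\|_\infty,$$
valid for continuous $f$ and distribution functions of equal total mass.

## A Proof of Mathematical Results in Section 2

Let $d\nu:=c\tau^2dH$ and $g(w):=\int|w-\tau|^{-2}d\nu$. Then
$$\Phi(w)=w+c\int\tau\,dH+\int\frac{d\nu}{w-\tau},\qquad\operatorname{Im}\Phi(w)=(1-g(w))\operatorname{Im}w .$$
Hence $\omega$ maps $\mathbb C^+$ conformally onto $\Omega:=\{w\in\mathbb C^+:g(w)<1\}$, and $\operatorname{Im}\omega(z)\ge\operatorname{Im}z$. Put
$$\xi(z):=\omega(z)-z+c\int\tau\,dH=-\int\frac{d\nu}{\omega-\tau},\qquad b(z):=\frac z{\omega(z)}=1+c\int\frac{\tau\,dH}{\omega-\tau}.$$
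The Cauchy–Schwarz inequality and $g<1$ give
$$|\xi|\le\sqrt c\,K,\qquad|b-1|\le\sqrt c .\tag{A.1}$$
In particular, $|\omega(z)|\ge|z|/(1+\sqrt c)$. Thus $\rho_H=-\operatorname{Im}(1/\omega)/(\pi c)\le C$ on $(0,\infty)$.

**Lemma A.1.** *Let $c\neq1$ and $H\in\mathcal H_K$.*

*(i) $\delta_H\in[1/K,K]$ holds $F_H$-almost everywhere. The measures $d\Delta^{(0)}:=dF_H$ and $d\Delta^{(-1)}:=\delta_H\,dF_H$ have Stieltjes transforms*
$$\frac{\omega}{z}\int\frac{\tau^j\,dH}{\tau-\omega},\qquad j=0,-1 .$$

*(ii) If $c_k\to c$ and $H_k\to H$ weakly in $\mathcal H_K$, then $\omega_k\to\omega$ locally uniformly on $\mathbb C^+$, and both distribution functions converge uniformly.*

*Proof.* (i) For $j=0$, the formula is a rearrangement of (2.1) and $\Phi(\omega)=z$. Since $\operatorname{Im}b\le0$ and $b\to1$ at infinity, the function $1/(b\tau-z)$ is the Stieltjes transform of a probability measure $\pi_\tau$. Thus $F_H=\int\pi_\tau\,dH$, and $\int\tau^{-1}\pi_\tau\,dH$ has a density in $[1/K,K]$ with respect to $F_H$.

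By partial fractions, the transform of the latter measure is $(mb-\mu(H))/z$, where $b=1-c-czm$. Its imaginary part at $x>0$ is $\delta_H(x)\operatorname{Im}m(x)$. If $c>1$, then
$$mb=(-zm)(-1/\omega)\longrightarrow(1-1/c)\,c\int_{x>0}x^{-1}dF_H\qquad\text{as }z\to0 .$$
So the atom at zero is $(1-1/c)\delta_H(0)$. This identifies the density as $\delta_H$.

(ii) For $w\in\Omega$, we have $\Phi_k(w)\to\Phi(w)$, and $w=\omega_k(\Phi_k(w))$ for large $k$. By (A.1), the $\omega_k$ are locally equicontinuous, so they converge to $\omega$. The measures then converge weakly by (i). Each is an atom at zero plus a uniformly bounded density on a fixed compact subset of $(0,\infty)$, so their distribution functions converge uniformly. ∎

### A.1 Proof of Proposition 2.1

Write $c$ for $c_n$. Let $y:=n^{-1/20}$, $R:=x_++2$, and $z=x+iy$ with $|x|\le R$. Let $Y_i$ be the $i$th observation. Put $G:=(S-z)^{-1}$, and let $G_i$ be the same resolvent with $Y_i$ removed. Define
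$$a:=\frac1{1+n^{-1}\mathbb E\operatorname{Tr}\Sigma G},\qquad a_i:=\frac1{1+n^{-1}Y_i^\top G_iY_i},\qquad Q:=(a\Sigma-z)^{-1}.$$
Both $z/a$ and $z/a_i$ have imaginary part at least $y$, so $|a|,|a_i|\le C/y$. Also $\operatorname{Im}a\le0$, so $\|Q\|\le1/y$.

*Step 1: expectations.* For a deterministic matrix $B$,
$$\mathbb E\big|n^{-1}Y_i^\top G_iBY_i-n^{-1}\mathbb E\operatorname{Tr}\Sigma GB\big|\le\frac{C\|B\|}{y\sqrt n}.\tag{A.2}$$
This follows from three bounds:

- The conditional variance of the quadratic form is at most $Cp\|B\|^2/y^2$, by the fourth-moment assumption.
- $|\operatorname{Tr}\Sigma(G-G_i)B|\le C\|B\|/y$, because $G-G_i$ has rank at most one.
- $\operatorname{Var}(\operatorname{Tr}\Sigma GB)\le Cn\|B\|^2/y^2$, by the previous bound and the Efron–Stein inequality.

Taking $B=I$ gives $\mathbb E|a-a_i|\le Cn^{-1/2}y^{-3}$.

Let $A\in\{\Sigma,I,\Sigma^{-1}\}$. The identities $G-Q=Q(a\Sigma-S)G$ and $Y_i^\top G=a_iY_i^\top G_i$ give
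$$\operatorname{Tr}A(G-Q)=\frac1n\sum_i\big(a\operatorname{Tr}\Sigma GAQ-a_iY_i^\top G_iAQY_i\big).$$
Applying (A.2) with $B=AQ$ yields
$$\big|n^{-1}\mathbb E\operatorname{Tr}A(G-Q)\big|\le Cn^{-1/2}y^{-5}.\tag{A.3}$$

Put $w:=z/a$. For $A=\Sigma$, inequality (A.3) reads $\Phi(w)=z+e$, with $|e|\le Cn^{-1/2}y^{-5}\le y/2$. Hence $w=\omega(z+e)$. By (A.1) and Cauchy's estimate, $|w-\omega(z)|\le Cn^{-1/2}y^{-6}$.

Now $Q=z^{-1}\{\Sigma(\Sigma-w)^{-1}-I\}$, so replacing $w$ by $\omega(z)$ changes $Q$ by at most $Cn^{-1/2}y^{-9}=Cy$ in norm. By Lemma A.1, $p^{-1}\mathbb E\operatorname{Tr}\Sigma^jG$ is therefore within $Cy$ of the transform of $\Delta^{(j)}$, for $j=0,-1$.

*Step 2: fluctuations.* Changing one observation changes $p^{-1}\operatorname{Tr}\Sigma^jG$ by at most $C/(ny)$. By McDiarmid's inequality, a deviation from the mean larger than $y$ has probability at most $4\exp(-\kappa n^{4/5})$. The transforms are $C/y^2$-Lipschitz in $x$. A union bound over a grid of mesh $y^3$ gives an event $\mathcal A_n$, of the required probability, on which the error is at most $Cy$ for all $|x|\le R$.

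*Step 3: distribution functions.* Let $(\lambda_i,u_i)$ be the eigenpairs of $S$, and put
$$\Delta_n^{(j)}(x):=p^{-1}\sum_iu_i^\top\Sigma^ju_i\,\mathbb 1\{\lambda_i\le x\}.$$
Its Stieltjes transform is $p^{-1}\operatorname{Tr}\Sigma^jG$. Integrate the imaginary parts over $[-R,x]$. On $\mathcal A_n$, the convolutions of $\Delta_n^{(j)}$ and $\Delta^{(j)}$ with the Cauchy law of scale $y$ give this interval masses within $Cy$ of each other.

That Cauchy law has mass at most $\sqrt y$ outside $[-\sqrt y,\sqrt y]$, and $\Delta^{(j)}$ is Lipschitz on $[0,\infty)$. Hence $|\Delta_n^{(j)}-\Delta^{(j)}|\le C\sqrt y$ on $[2\sqrt y,R-1]$.

The bound extends beyond $R-1$ because the total masses agree. It extends to $[0,2\sqrt y]$ because $F_n(0)\ge(1-1/c)_+=F_H(2\sqrt y)$, and the increments of $\Delta_n^{(-1)}$ are at most $K$ times those of $F_n$.

Finally,
$$L(\Sigma,f(S))=\int f\,d\Delta_n^{(-1)}-\int\log f\,dF_n+\int\log\tau\,dH_n-1,$$
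and the proposition follows. ∎

## B Proof of Mathematical Results in Section 3

### B.1 Proof of Theorem 3.1

The convergence of $\omega_k$ in Lemma A.1(ii) does not use $c\neq1$. By that convergence and Fatou's lemma, it suffices to treat finitely supported $H$. Then $\Phi$ is rational.

Write $w=u+iv$. Since $g$ decreases in $v$, we have $\Omega=\{v>v_0(u)\}$ for a continuous function $v_0\ge0$. This function is positive exactly on
$$U:=\{u\in\mathbb R:g(u)>1\},$$
where it is analytic and satisfies $g(u+iv_0(u))=1$. Being semialgebraic, it has finitely many monotone pieces. Since $\nu(\mathbb R)\le cK^2$, the length of $U$ satisfies $|U|\le(1+2\sqrt c)K$.

Changing variables gives
$$\int_{\mathbb C^+}|\omega''|\,dA=\int_\Omega\Big|\frac{\Phi''}{\Phi'}\Big|\,dA .$$
We show that this is at most $19|U|$.

*Step 1: integration in $v$.* Put $s:=u-\tau$, $D:=s^2+v^2$, and $h:=1-g$. Let
$$I_j:=\int D^{-j/2}d\nu,\qquad J:=\int sD^{-2}d\nu .$$
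Direct calculation gives
$$\Phi'=h+2v^2I_4+2ivJ,\qquad\Big|\frac1{(s+iv)^3}-\frac s{D^2}\Big|\le\frac{3v}{D^2}.$$
On $\Omega$, therefore, $\operatorname{Re}\Phi'\ge h>0$, and
$$v|\Phi''|\le2v|J|+6v^2I_4\le4|\Phi'|.\tag{B.1}$$

Define
$$P(u,v):=2v\int_v^\infty I_4(u+it)\,dt,\qquad\psi:=h+P .$$
Since $\partial_vh=2vI_4$, we have $\partial_v\psi=P/v$. Also $\psi\to1$ as $v\to\infty$.

For $t\ge v$, we have $|u+it-\tau|\le\sqrt D+t-v$, which gives $P\ge\frac23vI_3$. Consequently,
$$v|\Phi''|\le2vI_3\le3P,\qquad|\Phi'-h|\le2vI_3\le3P.\tag{B.2}$$

Let $q:=v|\Phi''/\Phi'|$. Then $q\le4$ by (B.1), and $qh\le3P$ by (B.2). Thus $q\psi\le7P$, that is,
$$|\Phi''/\Phi'|\le7\,\partial_v\log\psi .$$

At the lower endpoint $v=v_0(u)$, inequality (B.2) gives $\psi\ge|\Phi'|/3$ if $u\in U$. If $u\notin U$, the limit of $\psi$ is at least $h(u)=\Phi'(u)\ge0$. Integrating in $v$ and then in $u$ yields
$$\int_\Omega\Big|\frac{\Phi''}{\Phi'}\Big|\,dA\le7|U|\log3+7\int_{\mathbb R}\log\frac1{|\Phi'(u+iv_0(u))|}\,du.\tag{B.3}$$

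*Step 2: variation of the boundary.* Let $u_*\in U$ be a local maximum of $v_0$, and put $w_*=u_*+iv_*$ with $v_*=v_0(u_*)$. There $\partial_ug=-2J=0$. Let $D_*:=|w_*-\tau|^2$. By convexity,
$$\frac1D\ge\frac1{D_*}-\frac{D-D_*}{D_*^2},\qquad D-D_*=|w-u_*|^2-v_*^2+2(u-u_*)(u_*-\tau).$$
Integrating with respect to $\nu$ gives
$$g(w)\ge1+I_4(w_*)\big(v_*^2-|w-u_*|^2\big).$$

Every boundary point has $g\le1$, so it satisfies $|w-u_*|\ge v_*$. Hence $v_*-v_0(u)\le|u-u_*|$. Each maximal monotone piece of $v_0$ within a component of $U$ has a local maximum as one endpoint. Summing over the pieces gives $\mathrm{TV}(v_0)\le|U|$.

*Step 3: the logarithmic integral.* We use the device behind the classical $L\log L$ theorem for conjugate functions. The principal branch of $\log\Phi'$ is analytic in $\Omega$ and is $O(|w|^{-2})$ at infinity. It is continuous up to the boundary, except for finitely many logarithmic singularities. These are integrable, because the boundary consists of finitely many monotone arcs.

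Cauchy's theorem thus gives $\int_{\partial\Omega}\log\Phi'\,dw=0$. Taking real parts,
$$\int\log\frac1{|\Phi'|}\,du=-\int\arg\Phi'\,dv_0\le\frac\pi2\,\mathrm{TV}(v_0)\le\frac\pi2|U|.$$
Insert this in (B.3) and note that $7(\log3+\pi/2)<19$. ∎

### B.2 Proof of Proposition 3.1

For bounded continuous $f:\mathbb R\to\mathbb C$, define the seminorm
$$[f]:=\mathrm{TV}(f)+\sup_{A\ne B}\frac{\|f(A)-f(B)\|_1}{\operatorname{rank}(A-B)},$$
where $A,B$ range over real symmetric matrices of all sizes. Taking real or imaginary parts does not increase it.

*Step 1: $[\xi]\le C$.* For $z\in\mathbb C^+$, let $e_z(x):=\operatorname{Im}z/(x-\bar z)$. Its total variation is $\pi$. By the resolvent identity, $e_z(A)-e_z(B)$ has rank at most $\operatorname{rank}(A-B)$, and its operator norm is at most two. So $[e_z]\le\pi+2$.

We claim that
$$\xi(\zeta)=-\frac{2i}\pi\int_{\mathbb C^+}\omega''(z)\,e_z(\zeta)\,dA(z).\tag{B.4}$$
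The function $\xi$ is bounded, is $O(1/|z|)$ at infinity, and satisfies $\xi''=\omega''$. For $\zeta\in\mathbb C^+$ and $y>0$, the residue theorem gives
$$\int_{\mathbb R}\frac{\xi''(x+iy)}{\zeta-x+iy}\,dx=-2\pi i\,\xi''(\zeta+2iy).$$
The right side of (B.4) is therefore $-\int_0^\infty t\,\xi''(\zeta+it)\,dt$, which equals $\xi(\zeta)$ by integration by parts.

Since $|e_z|\le1$, Theorem 3.1 and dominated convergence extend (B.4) to real $\zeta$. The triangle inequality now gives $[\xi]\le C$.

*Step 2: smooth compositions.* Let $f_1,\dots,f_k$ be real and bounded, and let $\Gamma$ be smooth on $\mathbb R^k$. Then
$$[\Gamma(f_1,\dots,f_k)]\le C_\Gamma\textstyle\sum_j[f_j],\tag{B.5}$$
where $C_\Gamma$ depends only on $\Gamma$ and the bounds on the $f_j$. To see this, cut $\Gamma$ off to have compact support and write it as a Fourier integral. Then use $\|e^{iV}-e^{iW}\|_1\le\|V-W\|_1$ for symmetric $V,W$, and $\mathrm{TV}(e^{if})\le\mathrm{TV}(f)$ for real $f$.

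*Step 3: conclusion.* The support of $\theta$ is a compact subset of $(0,\infty)$. On it, $\omega(x)=x-c\int\tau\,dH+\xi(x)$ is bounded away from zero by (A.1). Moreover, $x=\operatorname{Re}(1/e_i(x))$, where $e_i(x)=1/(x+i)$.

Hence $\theta$, $\theta/x$, and $\theta/\omega$ can be written as fixed smooth functions of the real and imaginary parts of $e_i$ and $\xi$ and of the parameters $c$ and $\int\tau\,dH$. These parameters are constants of seminorm zero. By (B.5), all three functions have seminorm at most $C$.

The density $\rho_H$ equals $-\operatorname{Im}(\theta/\omega)/(\pi c)$, and
$$\varphi_{H,K}=\chi_K\big(2\operatorname{Re}(\theta/\omega)-(1-c)\theta/x+(1-\theta)\delta_H(0)\big).$$
Since $\delta_H(0)\in[1/K,K]$, one more application of (B.5) finishes the proof. ∎

### B.3 Proof of Proposition 3.2

The atoms at zero cancel, so $\delta_H-\delta_{H'}$ is $-2c$ times the real part of the Stieltjes transform of $f:=\rho_H-\rho_{H'}$. The Hilbert transform is an isometry of $L^2$. Therefore
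$$\int_0^\infty(\delta_H-\delta_{H'})^2dx\le4\pi^2c^2\int f^2dx=4\pi^2c^2\int f\,d(F_H-F_{H'}).$$
The last integral is at most $\mathrm{TV}(f)\|F_H-F_{H'}\|_\infty$, and $\mathrm{TV}(f)\le C$ by Proposition 3.1. ∎

## C Proof of Mathematical Results in Section 4

### C.1 Proof of Theorem 4.1

We argue for both $c<1$ and $c>1$. Work on $\mathcal A_n$, and fix any allowed $Z_n$.

The rank inequality (Bai and Silverstein, 2010, Theorem A.44) states that $\|\widetilde F_n-F_n\|_\infty\le\operatorname{rank}(Z_n-Y_n)/p$. By Proposition 2.1, $H_n$ then satisfies the constraint in Definition 4.1 for $n$ large. Hence
$$\widehat K\le K,\qquad\|F_{\widehat H}-F_{H_n}\|_\infty\le2t_n.\tag{C.1}$$

Write $\widehat\varphi:=\varphi_{\widehat H,\widehat K}$ and $\varphi:=\varphi_{H_n,K}$. Since $\widehat K\in\{2,\dots,K\}$, Proposition 3.1 applies to $\widehat\varphi$ with a nonrandom constant.

On matrices with spectrum in $[1/(2K),2K]$, the map $T\mapsto L(\Sigma,T)$ is $(3K/p)$-Lipschitz in trace norm. Also $\operatorname{rank}(\widetilde S-S)\le2r_n$. Propositions 3.1 and 2.1 therefore give
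$$\big|L(\Sigma,\widehat\varphi(\widetilde S))-\mathcal L(\widehat\varphi;H_n)\big|\le Ct_n .$$

Next, by (C.1) and the bound on total variation,
$$\begin{aligned}0\le\mathcal L(\widehat\varphi;H_n)-\mathcal L_n^*&=\int\Big(\frac{\widehat\varphi}\varphi-1-\log\frac{\widehat\varphi}\varphi\Big)dF_{H_n}\\&\le C\int(\widehat\varphi-\varphi)^2dF_{H_n}\le C\int(\widehat\varphi-\varphi)^2dF_{\widehat H}+Ct_n .\end{aligned}$$

Almost everywhere with respect to $F_{\widehat H}$, we have $\widehat\varphi=1/\delta_{\widehat H}=\chi_K(\delta_{\widehat H})$ and $\varphi=\chi_K(\delta_{H_n})$. The function $\chi_K$ is Lipschitz and $\rho_{\widehat H}$ is bounded. By Proposition 3.2, the part of the last integral over $x>0$ is at most $Ct_n$. Thus
$$\big|L(\Sigma,\widehat\Sigma)-\mathcal L_n^*\big|\le Ct_n+C\,\mathbb 1_{\{c>1\}}\big(\delta_{\widehat H}(0)-\delta_{H_n}(0)\big)^2.\tag{C.2}$$
For $c<1$, this is the assertion. ∎

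### C.2 Proof of Theorem 4.2

Give $\Sigma$ the prior with spectrum $H_n$ and Haar-distributed eigenvectors. Let
$$\Pi_j:=\mathbb E[\Sigma^{-1}\mid Y_1,\dots,Y_j],\qquad B_j:=\Pi_j^{-1},\qquad R_j:=\mathbb E\,L(\Sigma,B_j).$$
If $T$ is conditionally independent of $\Sigma$ given the first $j$ observations, conditioning gives
$$\mathbb E\,L(\Sigma,T)=R_j+\mathbb E\,L(B_j,T).\tag{C.3}$$
It therefore suffices to bound $R_{n-r}$ from below, where $r=r_n$.

For matrices with spectra in $[1/K,K]$, the quantity $pL(A,B)$ is at least $\kappa\|A-B\|_F^2$ and at least $\kappa\|A^{-1}-B^{-1}\|_F^2$. Here $\|\cdot\|_F$ is the Frobenius norm.

**Lemma C.1.** *$|R_n-\mathcal L_n^*|\le Cn^{-1/40}$ and $R_n\ge\kappa\operatorname{Var}(H_n)^2$.*

*Proof.* The function $S\mapsto\log\mathbb E_{\rm prior}\exp(-\frac n2\operatorname{Tr}\Sigma^{-1}S)$ is convex and orthogonally invariant. Its gradient is $-\frac n2\Pi_n$. By invariance, $\Pi_n$ acts as a scalar on each eigenspace of $S$.

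Apply monotonicity of the gradient to $S$ and to the matrix obtained by swapping two of its eigenvectors. This shows that the scalars are nonincreasing in the eigenvalue. Thus $B_n=f(S)$ for a data-dependent, continuous, nondecreasing $f$ with values in $[1/K,K]$.

Proposition 2.1, applied conditionally on $\Sigma$, gives $R_n\ge\mathcal L_n^*-Cn^{-1/40}$, since the loss is bounded off $\mathcal A_n$. The reverse bound follows by comparing $B_n$ with $\varphi_{H_n,K}(S)$.

For the second claim, compute in an eigenbasis of $\Sigma$:
$$\mathbb E\|\Sigma S-S\Sigma\|_F^2=\frac1n\sum_{i\ne j}(\tau_i-\tau_j)^2\tau_i\tau_j\ge\kappa p\operatorname{Var}(H_n).$$
Since $B_n$ commutes with $S$, the left side is at most $4\,\mathbb E[\|S\|^2\|\Sigma-B_n\|_F^2]$. For Gaussian data, $\mathbb E\|S\|^4\le C$. Also $\|\Sigma-B_n\|_F^2\le K^2p$. The Cauchy–Schwarz inequality then bounds the left side by $Cp\sqrt{R_n}$. ∎

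Assume $r\ge1$, since Lemma C.1 covers $r=0$. Let
$$\overline\Sigma:=\mathbb E[\Sigma\mid Y_1,\dots,Y_{n-r}],\qquad W:=\sum_{i>n-r}\big(Y_iY_i^\top-\overline\Sigma\big).$$
Because $W$ is a function of the data,
$$\mathbb E\operatorname{Tr}\big[(\Pi_n-\Pi_{n-r})W\big]=\mathbb E\operatorname{Tr}\big[(\Sigma^{-1}-\Pi_{n-r})W\big]=-r\big(\mathbb E\operatorname{Tr}\Pi_{n-r}\overline\Sigma-p\big).$$

Let $\Sigma^\circ$ be a fresh draw from the posterior given the first $n-r$ observations. It has the same determinant as $\Sigma$. Hence, by (C.3),
$$p^{-1}\mathbb E\operatorname{Tr}\Pi_{n-r}\overline\Sigma-1=\mathbb E\,L(\Sigma,\Sigma^\circ)\ge R_n .$$

Furthermore,
$$\mathbb E\|W\|_F^2=r\,\mathbb E\|Y_nY_n^\top-\Sigma\|_F^2+r^2\,\mathbb E\|\Sigma-\overline\Sigma\|_F^2\le3K^2rp^2,$$
where $Y_n$ here denotes the last observation. The Cauchy–Schwarz inequality gives $\mathbb E\|\Pi_n-\Pi_{n-r}\|_F^2\ge\kappa rR_n^2$. By (C.3),
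$$R_{n-r}-R_n=\mathbb E\,L(B_n,B_{n-r})\ge\kappa\,(r/p)\,R_n^2 .$$
Lemma C.1 completes the proof. ∎

### C.3 Proof of Corollary 4.1

For the lower bound, apply Theorem 4.2 to a spectrum split as evenly as possible between one and two. This argument is also valid for $c>1$.

For the upper bound, use Theorem 4.1. The eigenvalues of $\widehat\Sigma_n$ always lie in $[1/(2n),2n]$, so the complement of $\mathcal A_n$ contributes at most $Cne^{-\sqrt n}$ to the risk. ∎

## D Proof of Mathematical Results in Section 5

Since $x_-$ is bounded away from zero, (2.2) implies
$$\Big|\delta_H(0)-\delta_{H'}(0)-\frac c{c-1}\big(\mu(H)-\mu(H')\big)\Big|\le C\|F_H-F_{H'}\|_\infty.\tag{D.1}$$
We also use the identity
$$\Phi_H(w)=(1-c)w+cw^2\int\frac{dH}{w-\tau}.\tag{D.2}$$

### D.1 Proof of Proposition 5.1

*Upper bound.* Suppose $\|F_H-F_{H'}\|_\infty\le d$. Since $\mathfrak m\le K$, we may assume that $d$ is small. Put
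$$s(w):=\int\frac{d(H-H')}{\tau-w},\qquad\eta:=2K(c-1).$$
On $\operatorname{Re}w\le-\eta/2$, we have $\tau/|w-\tau|\le1/c$. So $g\le1/c$ and $|\Phi'|\le2$ there, for both measures.

Take $w=-\eta+iv$ with $v>0$, and let $z:=\Phi_H(w)$. Then
$$\operatorname{Im}z\ge(1-1/c)v,\qquad\Phi_H(-\eta)\le-\eta\,\frac{c-1}{2c-1}.$$
Use the second inequality and $|\Phi'|\le2$ for small $v$, and the first inequality otherwise. This gives $\operatorname{dist}(z,[0,\infty))\ge\kappa|w|$.

Let $\widetilde w:=\omega_{H'}(z)$. By (A.1), $|\widetilde w|\le C|w|$. By (2.1),
$$|1/w-1/\widetilde w|\le cd\int_0^{x_+}\frac{dx}{|x-z|^2}\le\frac{Cd}{|w|^2}.$$
Hence $|w-\widetilde w|\le Cd\le\eta/2$. From (D.2),
$$c|w|^2|s(w)|=|\Phi_{H'}(w)-\Phi_{H'}(\widetilde w)|\le Cd .$$

By conjugation and continuity, $|s|\le Cd$ on the whole line $\operatorname{Re}w=-\eta$. Also $|s|\le4K$ on $\operatorname{Re}w\le1/(2K)$. The three-lines theorem gives
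$$|\mu(H)-\mu(H')|=|s(0)|\le Cd^{1/(1+2K\eta)}=Cd^\alpha .$$

*Lower bound.* We use two measures with matching moments, as in Cai and Low (2011). For an integer $N\ge1$, let $H$ and $H'$ be the laws of $(3+\cos\vartheta)/2$ when $\vartheta$ has density $(1-\cos N\vartheta)/\pi$ and $(1+\cos N\vartheta)/\pi$, respectively, on $[0,\pi]$. Both belong to $\mathcal H_K$.

For $w\notin[1,2]$, write $2w-3=(R+R^{-1})/2$ with $|R|>1$. The Poisson-kernel expansion gives
$$\int\frac{d(H'-H)}{w-\tau}=\frac{8R^{-N}}{R-R^{-1}}=\ell'(w),\qquad\ell(w):=-\frac2NR^{-N}.$$
At $w=0$, this yields $|\mu(H)-\mu(H')|=\sqrt2\,e^{-N\operatorname{arccosh}3}$.

Let $H_t:=(1-t)H+tH'$, with associated functions $\omega_t$ and $m_t$. Differentiate $\Phi_{H_t}(\omega_t(z))=z$ in $t$, and use (D.2) and (2.1). The result is
$$\partial_tm_t(z)=-\partial_z\,\ell(\omega_t(z)).$$
Integrate in $t$, and then along a horizontal line from $-\infty$. Stieltjes inversion gives
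$$\|F_H-F_{H'}\|_\infty\le\pi^{-1}\sup_{t,z}|\ell(\omega_t(z))|.$$

At $w=\omega_t(z)$, we have $g<1$. So $|w-\tau|>\sqrt c\,\tau$ for some $\tau\in[1,2]$, and hence $\cosh\log|R|\ge|2w-3|\ge2\sqrt c-1$. Therefore
$$\|F_H-F_{H'}\|_\infty\le e^{-N\operatorname{arccosh}(2\sqrt c-1)}.$$
Choose the smallest $N\ge1$ for which the right side is at most $d$. ∎

### D.2 Proof of Theorem 5.1

Part (i) follows from (C.1), (C.2), and (D.1).

For the upper bound in (ii), take expectations as in Section C.3. Weak compactness of $\mathcal H_K$ and Lemma A.1(ii) show that the upper limit of $\mathfrak m(2t_n)$, formed with $c_n$, is at most $\mathfrak m(2\varepsilon)$.

For the lower bound, choose by compactness $H,H'\in\mathcal H_K$ with
$$\|F_H-F_{H'}\|_\infty\le\varepsilon/2,\qquad|\mu(H)-\mu(H')|=\mathfrak m(\varepsilon/2).$$
Approximate them by $p$-atom spectra, and consider the two corresponding Haar priors.

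*Step 1: corruptions that make the models coincide.* Let $Y$ and $Y^\circ$ be independent data matrices from the two models. Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $YY^\top$, and define $\lambda_i^\circ$ likewise. Set $\lambda_i=\lambda_i^\circ=0$ for $i>n$.

Let $\mathcal G$ be the event that the two sample spectral distributions are within $r/p$ of each other in supremum norm. By Proposition 2.1 and Lemma A.1(ii), $\mathbb P(\mathcal G)\to1$. On $\mathcal G$, the numbers $l_i:=\min(\lambda_i,\lambda_i^\circ)$ satisfy $\lambda_{i+r}\le l_i\le\lambda_i$, and similarly with $\lambda^\circ$.

The converse interlacing theorem (Horn and Johnson, 2013, Section 4.3) states that any sequence interlacing the spectrum of a real symmetric matrix from below is obtained by subtracting a positive-semidefinite matrix of rank at most one. Apply it successively to the sequences $\max(l_i,\lambda_{i+j})$, for $j=1,\dots,r$. This gives $P\succeq0$ of rank at most $r$ such that $YY^\top-P$ has eigenvalues $l_i$.

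With $Y^+$ the Moore–Penrose inverse, put
$$Z:=Y\big(I-Y^+P(Y^+)^\top\big)^{1/2}.$$
Then $ZZ^\top=YY^\top-P$ and $\operatorname{rank}(Z-Y)\le r$.

This can be done equivariantly. Under the Haar prior, we may write $Y=VDU^\top$, with $V,U$ Haar and independent of each other and of the rectangular diagonal matrix $D$. The adversary simulates $Y^\circ$, draws $(V,U)$ from its conditional law given $Y$, and applies the construction to $D$. Off $\mathcal G$, it does nothing.

In the second model, the roles of $Y$ and $Y^\circ$ are exchanged. Given the two spectra, on $\mathcal G$, the observed matrix is in both models uniformly distributed over the matrices with squared singular values $l_i$. So its law given $\mathcal G$ is the same in the two models.

*Step 2: comparison of determinants.* Let $T$ be an estimator with finite risk in both models, and put $s:=p^{-1}\log\det(B_n^{-1}T)$. By the inequality of arithmetic and geometric means,
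$$L(B_n,T)\ge\Psi(s):=e^s-1-s .$$
The corruption is conditionally independent of $\Sigma$ given $Y$. Thus (C.3), Jensen's inequality, and Lemma C.1 show that the excess risk in each model is at least
$$\mathbb P(\mathcal G)\,\Psi\big(\mathbb E[s\mid\mathcal G]\big)-o(1).$$

The conditional mean of $\log\det T$ is the same in both models. The variable $p^{-1}\log\det B_n$ is bounded. In the first model, its mean is
$$\int\log\tau\,dH_n-R_n\longrightarrow-\int\log\delta_H\,dF_H,$$
by Lemma C.1 and the continuity of $\mathcal L^*$ shown in Section D.3. The second model is analogous. Hence the two values of $\mathbb E[s\mid\mathcal G]$ differ in absolute value by $\gamma+o(1)$, where
$$\gamma:=\Big|\int\log\delta_H\,dF_H-\int\log\delta_{H'}\,dF_{H'}\Big|\le2\log K .$$
The larger of the two excess risks is therefore at least $\kappa\gamma^2-o(1)$.

Express the integrands through $\varphi_{H,K}$ and $\varphi_{H',K}$. By Proposition 3.1, replacing $F_{H'}$ by $F_H$ costs $O(\varepsilon)$. By Proposition 3.2, the remaining integral over $x>0$ is $O(\sqrt\varepsilon)$. The atom at zero contributes $(1-1/c)\log(\delta_H(0)/\delta_{H'}(0))$. With (D.1), this gives
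$$\gamma\ge\kappa\,\mathfrak m(\varepsilon/2)-C\sqrt\varepsilon .$$

Consequently $\mathfrak m(\varepsilon/2)^2\le C(\gamma^2+\varepsilon)$. We have shown that $\liminf\mathcal E_n(\varepsilon)\ge\kappa\gamma^2$, and Section C.3 gives $\liminf\mathcal E_n(\varepsilon)\ge\kappa\varepsilon$. Together these prove the lower bound. ∎

### D.3 Proof of Corollary 5.1

By Proposition 3.1, $\mathcal L^*(c,H)$ is the minimum of $\mathcal L(f;H)$ over continuous $f$ with values in $[1/(2K),2K]$ and $\mathrm{TV}(f)\le C$. Lemma A.1(ii) shows that $\mathcal L(f;H)$ is continuous in $(c,H)$, uniformly over this class. Hence $\mathcal L_n^*\to\mathcal L^*(c,H)$.

If $r_n/p\to0$, then $t_n\to0$. The bounds in Theorem 4.1 and Theorem 5.1(i) then tend to zero, the latter by Proposition 5.1. The failure probabilities are summable, so the Borel–Cantelli lemma gives almost sure convergence. ∎
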